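# Finite-Shot Analysis of Kernelised Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy kernel evaluations, or *shots*, are needed to train a support vector machine. The question arises whenever similarities are measured rather than computed, most prominently for quantum kernels. We propose SupShotSVM, which minimises a $\lambda$-regularised Lipschitz risk to accuracy $\varepsilon$ with $\tilde O(\tilde d/(\lambda\varepsilon)^2)$ shots. Here $\tilde d$ is the effective dimension introduced for kernelised contextual bandits, and the algorithm does not need to know it. For the hinge loss we prove a lower bound that matches up to logarithms and holds for all adaptive learners, even with a quantum fidelity kernel. Over all training sets of size at most $m$ we obtain the exact order, attained in polynomial time. For fixed small $\lambda$, recovering the decision function to within $\eta$ takes $\Theta(\min\{m/\eta^4,1/\eta^6\})$ shots. The previous bound was $O(\min\{m^2/\eta^6,1/\eta^{10}\})$ and relied on an unproved assumption.

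## 1 Introduction

A kernel method uses its data only through pairwise similarities, and its analysis normally takes these to be exact. In some applications a similarity is the mean outcome of a random experiment. The learner must then decide which pairs to measure and how often, and the number of measurements dominates the cost of training.

The leading example is the quantum support vector machine (Havlíček et al., 2019). Each input is encoded as a unit vector, the kernel is the squared overlap of two such vectors, and one run of a circuit returns a single bit with this mean. Such a run is called a *shot*. Similarities collected from human judgements or estimated by simulation raise the same issue.

Gentinetta, Thomsen, Sutter, and Woerner (2024) asked how many shots are needed to recover the decision function to within $\eta$ from $m$ examples. For the hinge loss with fixed regularisation, they showed that $O(\min\{m^2/\eta^6,1/\eta^{10}\})$ shots suffice, under an assumption on the behaviour of the Pegasos algorithm with noise. To our knowledge the optimal number has remained unknown, as has its dependence on the spectrum of the kernel.

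Our main contribution is to answer both questions (Table 1). We build on the analysis of SupKernelUCB by Valko, Korda, Munos, Flaounas, and Cristianini (2013). That algorithm works with levels of geometrically increasing precision. It stores a point at a level only when the point's kernel ridge *width* exceeds the level's threshold, and an *effective dimension* bounds the number of stored points. We show that the same construction can allocate measurements. Comparing a width with a large threshold is cheap, and small thresholds are rarely needed, so all levels cost about the same. This yields a small dictionary that represents the solution with small coefficients. A second family of levels, built on independent samples, then estimates the objective for all candidate coefficients at once.

Section 2 gives the model and related work, and Section 3 derives the algorithm. Section 4 proves the upper and lower bounds and compares them with uniform allocation of shots.

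| Goal | Worst case | Effective dimension $\tilde d$ |
|---|---|---|
| objective within $\varepsilon$ | $\Theta\big(\min\{m,\frac1{\lambda\varepsilon}\}/(\lambda\varepsilon)^2\big)$ | $\tilde\Theta(\tilde d/(\lambda\varepsilon)^2)$ |
| decision function within $\eta$, fixed $\lambda$ | $\Theta(\min\{m/\eta^4,1/\eta^6\})$ | $\tilde\Theta(\tilde d/\eta^4)$ |
| risk within $\varepsilon$ of the best predictor of norm at most $R$ | $\Theta(R^6/\varepsilon^6)$ | $\tilde\Theta(\tilde dR^4/\varepsilon^4)$ |

Table 1: Minimax number of shots for the hinge loss, in the parameter ranges of Theorem 2. A tilde on $O$ or $\Theta$ hides logarithmic factors.

## 2 Background

### 2.1 Basic Model

Labelled examples $(x,y)$ follow a distribution $P$. A *training set of size $m$* is the case where $P$ is uniform on $m$ listed examples. Otherwise we put $m=\infty$. The kernel is $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ maps into the unit ball of a separable Hilbert space $\mathcal H$.

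The loss $\ell(u,y)$ is convex and 1-Lipschitz in $u$, and $\ell(0,y)$ is bounded. The support vector machine uses the hinge loss $(1-yu)_+$ with $y=\pm1$. For $\lambda\in(0,1]$ define

$$\mathcal L(w):=\mathbb E\,\ell(\langle w,\phi(x)\rangle,y),\qquad F(w):=\mathcal L(w)+\tfrac\lambda2\|w\|^2,$$

and let $w^*$ minimise $F$.

The learner may draw examples and read their labels for free, but it does not see the inputs. For any two examples $x,x'$ that it holds, possibly equal, it may request a *shot*. This is an independent draw from a fixed, unknown distribution on $[-1,1]$ with mean $k(x,x')$. Requests may be adaptive. Finally the learner outputs coefficients that define $\hat w=\sum_i\alpha_i\phi(x_i)$.

The *fidelity model* is the special case in which inputs are unit vectors, $k(x,x')=|\langle x,x'\rangle|^2$, and shots are Bernoulli.

We use two properties of $w^*$. By strong convexity,

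$$\sup_x|\langle w-w^*,\phi(x)\rangle|^2\le\|w-w^*\|^2\le\tfrac2\lambda\big(F(w)-F(w^*)\big).\tag{1}$$

Next, let $\Sigma:=\mathbb E\,\phi(x)\phi(x)^\top$ and $\|v\|_\Sigma^2:=\langle v,\Sigma v\rangle$. Dividing $F(w^*-tv)-F(w^*)\ge0$ by $t$ and letting $t\downarrow0$ gives

$$\lambda\langle w^*,v\rangle\le\mathbb E|\langle v,\phi(x)\rangle|\le\|v\|_\Sigma\qquad\text{for all }v\in\mathcal H.\tag{2}$$

### 2.2 Widths and the Effective Dimension

A *dictionary* is a finite list $Z=(z_i)$ of inputs. We write $K_Z$ for its kernel matrix, $k_x:=(k(x,z_i))_i$ and $w_\alpha:=\sum_i\alpha_i\phi(z_i)$. For $\gamma>0$ let

$$M_Z:=\Big(I+\gamma^{-1}\sum_i\phi(z_i)\phi(z_i)^\top\Big)^{-1}.$$

The ridge regression identity states that

$$\langle v,M_Zv\rangle=\min_\alpha\big\{\|v-w_\alpha\|^2+\gamma\|\alpha\|^2\big\},\tag{3}$$

and that the minimiser satisfies $v-w_\alpha=M_Zv$. The squared *width* of $x$ is

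$$\sigma_Z^2(x):=\langle\phi(x),M_Z\phi(x)\rangle=\min_\alpha\big\{k(x,x)-2\alpha^\top k_x+\alpha^\top(K_Z+\gamma I)\alpha\big\}.\tag{4}$$

This is $\gamma$ times the squared width used by KernelUCB. By the Sherman–Morrison formula, appending $x$ to $Z$ decreases $\langle v,M_Zv\rangle$ by

$$\frac{\langle M_Zv,\phi(x)\rangle^2}{\gamma+\sigma_Z^2(x)}.\tag{5}$$

Let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of $\Sigma$. Following Valko et al. (2013), up to normalisation, the *effective dimension* at scale $\tau$ is

$$\tilde d(\tau):=\min\Big\{j\ge1:\sum_{i>j}\nu_i\le j\tau\Big\}.$$

It satisfies $\tilde d(\tau)\le\min\{m,\lceil1/\tau\rceil\}$, and $\tilde d(\tau/a)\le a\,\tilde d(\tau)$ for integers $a\ge1$. We write $\tilde d:=\tilde d(\lambda\varepsilon)$.

### 2.3 Related Work

The closest work is that of Gentinetta et al. (2024), which we revisit in Section 4.2. They also prove an $O(m^{4.67}/\eta^2)$ bound for a strongly convex dual problem, improving on Liu, Arunachalam, and Temme (2021). That problem corresponds to squared slack variables, so its objective differs from ours. Miroszewski (2026) and Xu, Li, Zeng, Paisley, and Zhao (2026) distribute shots according to the influence of each kernel entry. Do and Nguyen (2026) measure a low-rank factorisation and prove perturbation bounds. We know of no minimax rate in this literature.

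Cesa-Bianchi, Mansour, and Shamir (2015) and Fernandez, Woodruff, and Yasuda (2019) count *exact* kernel evaluations. As the former observe, subsampling solves our problem with $O(1/(\lambda\varepsilon)^2)$ exact entries. Cesa-Bianchi, Shalev-Shwartz, and Shamir (2011) study kernel learning when the noise is in the inputs.

The level construction originates with Auer (2002). Choosing dictionary points with probability proportional to a residual is the idea of randomly pivoted Cholesky (Chen, Epperly, Tropp, & Webber, 2025), which Epperly and Moreno (2023) implement by rejection sampling. Online leverage score sampling is also related (Calandriello, Lazaric, & Valko, 2017). These methods assume exact entries. Our telescoping estimator is an instance of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008).

## 3 Training from Shots

Fix $\varepsilon,\delta\in(0,1]$ and put $L:=\ln(e/(\lambda\varepsilon\delta))$. Below, $C_0,C_1,C_2$ are sufficiently large universal constants, chosen in this order. Let $N=2^{S_0}$ be the least power of two that is at least $C_0L/(\lambda\varepsilon)$. Then $S_0=O(L)$.

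First we build the dictionary. We would like to accept a random input with probability proportional to $\gamma+\sigma_Z^2(x)$, since this cancels the denominator in (5). Measuring every width to precision $\gamma$ would be too expensive. Instead, Algorithm 1 first draws a threshold $\tau$ and then measures only well enough to compare the squared width with $\tau$. The test costs a multiple of $1/\tau$ and is performed with probability $\tau$.

---

**Algorithm 1** Dictionary($S$)

Set $\gamma\leftarrow2^{-S}$, the cap $D\leftarrow16N\gamma$, and $Z\leftarrow\emptyset$. Repeat $N$ times:

1. Draw an example $x$. Independently draw a level $s\in\{1,\dots,S\}$, which equals $j<S$ with probability $2^{-j}$ and equals $S$ with probability $2\gamma$.
2. If $s=S$, accept $x$.
3. If $s<S$, set $\tau\leftarrow2^{-s}$. Estimate $k(x,x)$ and each entry of $k_x$ by averaging $\lceil C_1LD/(\gamma\tau)\rceil$ fresh shots. Let $\hat\sigma^2$ be the infimum in (4), computed with these estimates and with $\hat K$ in place of $K_Z$. Accept $x$ if $\hat\sigma^2\ge2\tau$.
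4. If $x$ is accepted and $|Z|=D$, abandon the run. If $x$ is accepted and $|Z|<D$, append it to $Z$ and extend the symmetric matrix $\hat K$, averaging $\lceil C_1LD/\gamma^2\rceil$ fresh shots for each new entry.

---

Next we estimate the objective. A *sweep* for $x$ takes one shot between $x$ and each element of $Z$. Let $\hat k_x^{(s)}$ be the average of the first $2^s$ sweeps. Then $\alpha^\top\hat k_x^{(s)}$ is unbiased for $\langle w_\alpha,\phi(x)\rangle$ for every $\alpha$. The loss is non-linear, so substituting this estimate into it creates a bias. Algorithm 2 starts from a coarse estimate on many examples and corrects the bias on successively smaller samples. We write $\hat{\mathbb E}_s$ for the average over the sample $\Psi^{(s)}$.

---

**Algorithm 2** SupShotSVM

1. Run Dictionary($S$) afresh for $S=S_0,S_0-1,\dots,1$, until a run is not abandoned. Keep its $Z,\hat K,\gamma,D$.
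2. Set $\rho^2\leftarrow\varepsilon/(\lambda\gamma)$, $b\leftarrow\rho\sqrt D$ and $J\leftarrow\lceil\log_2(\rho^2/\varepsilon^2)\rceil$.
3. For $s=0,\dots,J$, draw a fresh sample $\Psi^{(s)}$ of $n_s=\lceil C_2LD(J+1)^22^{J-s}\rceil$ examples and take $2^s$ sweeps for each.
4. Let $\mathcal N$ be a smallest net of $\{\alpha\in\mathbb R^{|Z|}:\|\alpha\|\le\rho\}$ with radius $\varepsilon/((1+\lambda b)\sqrt D)$, chosen without reference to step 3. Return $w_{\hat\alpha}$, where $\hat\alpha\in\mathcal N$ minimises

$$\hat F(\alpha):=\hat{\mathbb E}_0\,\ell(\alpha^\top\hat k_x^{(0)},y)+\sum_{s=1}^J\hat{\mathbb E}_s\big[\ell(\alpha^\top\hat k_x^{(s)},y)-\ell(\alpha^\top\hat k_x^{(s-1)},y)\big]+\tfrac\lambda2\alpha^\top\hat K\alpha.$$

---

The caps in step 1 are $16,32,\dots,8N$. The last exceeds $N$, so some run is completed. We also have $J=O(L)$ and $b^2=16N\varepsilon/\lambda=O(L/\lambda^2)$.

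## 4 Analysis

We first state the two main results and then prove them in turn.

**Theorem 1** *In the model of Section 2.1, with probability at least $1-\delta$, the output of SupShotSVM satisfies $F(\hat w)\le F(w^*)+10\varepsilon$. The expected number of shots is*

$$O\big(L^7\,\tilde d/(\lambda\varepsilon)^2\big).$$

**Theorem 2** *There is a universal $c>0$ such that the following holds for $\varepsilon\le c$ and $m\ge32$. Consider the hinge loss in the fidelity model. Suppose that, on every training set of size at most $m$, a learner uses at most $B$ shots in expectation and succeeds with probability at least $2/3$.*

*(a) If $\lambda\le1/192$ and success means that $|\langle\hat w-w^*,\phi(x)\rangle|^2\le2\varepsilon/\lambda$ for all unit vectors $x$, then*

$$B\ge c\min\{m,1/(\lambda\varepsilon)\}/(\lambda\varepsilon)^2.$$

*By (1), the same bound holds if success means $F(\hat w)\le F(w^*)+\varepsilon$.*

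*(b) If $R\ge5$ and success means $\mathcal L(\hat w)\le\min_{\|w\|\le R}\mathcal L(w)+\varepsilon$, then*

$$B\ge c\min\{m,R^2/\varepsilon^2\}\,R^4/\varepsilon^4.$$

**Remark 1** *A training set of size at most $d$ has $\tilde d\le d$. Hence, for $32\le d\le1/(\lambda\varepsilon)$, the minimax number of shots over problems with $\tilde d\le d$ is $\tilde\Theta(d/(\lambda\varepsilon)^2)$. The factor 10 in Theorem 1 is removed by rescaling $\varepsilon$. Taking $\lambda=\varepsilon/R^2$ matches part (b) in the same way, since $\mathcal L(\hat w)\le F(\hat w)$ and $F(w^*)\le\mathcal L(w)+\varepsilon/2$ whenever $\|w\|\le R$.*

**Remark 2** *If $\nu_i=O(i^{-p})$ with $p>1$, the bound is $\tilde O((\lambda\varepsilon)^{-2-1/p})$. For exponentially decaying eigenvalues it is $\tilde O((\lambda\varepsilon)^{-2})$, which is, up to logarithms, the number of entries that subsampling reads from an exact kernel.*

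**Remark 3** *Theorem 1 bounds measurements. The search over $\mathcal N$ uses no shots but takes time exponential in $D$. Section 4.2 attains the worst-case rate in polynomial time.*

In the proof of Theorem 1 we assume $\ell(0,y)=0$. Subtracting $\ell(0,y)$ from the loss changes neither the output nor any difference of objective values.

The first step shows that the noisy tests behave like exact ones. Call a run *accurate* if $\|\hat K-K_Z\|_{\rm op}\le\gamma/4$ throughout, and every entry estimated in a test with threshold $\tau$ has error at most $\sqrt{\gamma\tau/(16D)}$.

**Lemma 1** *Each run is accurate with probability at least $1-\delta/(16S_0)$. In a test whose measurements satisfy these two bounds, acceptance implies $\sigma_Z^2(x)\ge\tau$, and $\sigma_Z^2(x)\ge5\tau$ implies acceptance.*

**Proof.** By Hoeffding's inequality, a test entry violates its bound with conditional probability at most $2e^{-C_1L/32}$. There are at most $N(D+1)=e^{O(L)}$ such entries.

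Let $E$ be the final value of $\hat K-K_Z$, padded with zeros to size $D\times D$, and let $r$ be the number of shots per entry. For a fixed unit vector $u$ we have $u^\top Eu=\sum_{i\le j}c_{ij}E_{ij}$ with $\sum c_{ij}^2\le2$. The centred shots are martingale differences, even though the dictionary is chosen adaptively. The Azuma–Hoeffding inequality therefore gives $\mathbb P(|u^\top Eu|>t)\le2e^{-rt^2/4}$. A union bound over a $1/4$-net of the sphere yields

$$\mathbb P(\|E\|_{\rm op}>2t)\le2\cdot9^De^{-rt^2/4}.\tag{6}$$

Take $t=\gamma/8$. Every earlier error matrix is a principal submatrix of $E$, so the first claim follows for $C_1$ large.

Let $q(\alpha)$ be the expression minimised in (4), and let $\hat q(\alpha)$ be its estimate. By (3), $q(\alpha)\ge\gamma\|\alpha\|^2$. Since $\gamma\le\tau$,

$$|\hat q(\alpha)-q(\alpha)|\le\frac\tau4+\frac{\sqrt{\gamma\tau}}2\|\alpha\|+\frac\gamma4\|\alpha\|^2\le\frac{\tau+\gamma\|\alpha\|^2}2\le\frac{\tau+q(\alpha)}2.$$

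Minimising over $\alpha$ gives $(\sigma_Z^2(x)-\tau)/2\le\hat\sigma^2\le(3\sigma_Z^2(x)+\tau)/2$, which proves both implications. ∎

The second step counts the points accepted at each level. It is the counterpart of Lemmas 4 and 5 of Valko et al. (2013).

**Lemma 2** *The cap of the completed run satisfies $\mathbb ED=O(L^2\tilde d)$.*

**Proof.** Let $\Gamma:=\log_2\det(I+N\Sigma)$. Splitting the spectrum at $\tilde d$,

$$\Gamma\le\tilde d\log_2(1+N)+2N\sum_{i>\tilde d}\nu_i\le\tilde d\big(\log_2(1+N)+2N\lambda\varepsilon\big)=O(L\tilde d).$$

Consider one run, and regard its $N$ pairs $(x_t,s_t)$ as drawn in advance. Fix $s<S$ and $\tau=2^{-s}$. At any time let $A:=I+\tau^{-1}\sum\phi(z)\phi(z)^\top$, where the sum is over the points accepted so far at level $s$. Since $\tau\ge\gamma$, we have $A\preceq M_Z^{-1}$.

If the run is accurate and accepts $x$ at level $s$, then $\langle\phi(x),A^{-1}\phi(x)\rangle\ge\sigma_Z^2(x)\ge\tau$. Adding $x$ thus at least doubles $\det A$. So the total number of acceptances in an accurate run is at most

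$$W:=\#\{t:s_t=S\}+\sum_{s<S}\log_2\det\Big(I+2^s\sum_{t:s_t=s}\phi(x_t)\phi(x_t)^\top\Big).$$

By concavity of $\log\det$, $\mathbb EW\le D/8+S_0\Gamma$. An abandoned run is either inaccurate or has $W>D$. If $D\ge16S_0\Gamma$, Lemma 1 and Markov's inequality bound the probability of abandonment by $1/16+3/16=1/4$.

The runs are independent and the caps double. Hence $\mathbb ED=O(1+S_0\Gamma)\sum_{j\ge0}2^j4^{-j}=O(L^2\tilde d)$. ∎

The third step shows that the dictionary represents a near-optimal predictor with small coefficients. Their size matters because they multiply the shot noise.

**Lemma 3** *With probability at least $1-\delta/2$, the completed run is accurate and there is an $\alpha$ with $\|\alpha\|\le\rho$ and $F(w_\alpha)\le F(w^*)+\varepsilon$.*

**Proof.** Put $p_Z:=\langle w^*,M_Zw^*\rangle$ and $e_Z:=\|M_Zw^*\|_\Sigma$. By (2), $\lambda p_Z\le e_Z$. Call $Z$ *good* if $e_Z\le\varepsilon$.

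Suppose $Z$ is good, and let $\alpha$ attain (3) for $v=w^*$. Then $\gamma\|\alpha\|^2\le p_Z\le\varepsilon/\lambda$, so $\|\alpha\|\le\rho$. Also $w_\alpha=(I-M_Z)w^*$, which gives $\|w_\alpha\|\le\|w^*\|$ and $\mathcal L(w_\alpha)\le\mathcal L(w^*)+\varepsilon$. Padding $\alpha$ with zeros preserves these properties as $Z$ grows. It therefore suffices that the dictionary is good at some time during the run.

Call a run *live* as long as it has not been abandoned, its measurements have met the accuracy bounds, and none of its dictionaries has been good. Define

$$V(p):=\int_0^p\frac{du}{\max\{\varepsilon,\lambda u\}^2}\le\frac2{\lambda\varepsilon}.$$

Give the run the potential $V(p_Z)$ while it is live, and $0$ afterwards. The potential never increases.

Condition on a live history. For the next pair $(x,s)$, let $G$ be the event that $s=S$ or $\sigma_Z^2(x)\ge5\cdot2^{-s}$. Since $\mathbb P(s\ge j)=2^{1-j}$ for $1\le j\le S$,

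$$\mathbb P(G\mid x)\ge\max\{2\gamma,\sigma_Z^2(x)/5\}\ge(\gamma+\sigma_Z^2(x))/6.$$

On $G$, Lemma 1 shows that either $x$ is appended or the run ceases to be live. As $V$ is increasing and concave, in both cases the potential falls by at least $V'(p_Z)$ times the quantity (5) with $v=w^*$. The expected fall is therefore at least

$$\frac{V'(p_Z)}6\,\mathbb E\langle M_Zw^*,\phi(x)\rangle^2=\frac{e_Z^2}{6\max\{\varepsilon,\lambda p_Z\}^2}\ge\frac16.$$

Thus, from any history, the expected number of further steps begun live is at most $12/(\lambda\varepsilon)$. By Markov's inequality, the run stays live through the next $\lceil24/(\lambda\varepsilon)\rceil$ steps with probability at most $1/2$. It is live after all $N$ steps with probability at most $2^{-\lfloor C_0L/25\rfloor}\le\delta/(4S_0)$. A union bound over the $S_0$ runs, together with Lemma 1, completes the proof. ∎

The fourth step controls the estimated objective. Here we use that the samples $\Psi^{(s)}$ are independent of the dictionary.

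**Lemma 4** *Given an accurate completed run, with probability at least $1-\delta/2$ we have $|\hat F(\alpha)-F(w_\alpha)|\le4\varepsilon$ for all $\alpha\in\mathcal N$.*

**Proof.** For the analysis put $\hat k_x^{(-1)}:=k_x$, and for $0\le s\le J$ let

$$\Delta_s:=\ell(\alpha^\top\hat k_x^{(s)},y)-\ell(\alpha^\top\hat k_x^{(s-1)},y).$$

The expectations of the $\Delta_s$ telescope, so

$$\begin{aligned}\hat F(\alpha)-F(w_\alpha)={}&(\hat{\mathbb E}_0-\mathbb E)\,\ell(\alpha^\top k_x,y)+\sum_{s=0}^J(\hat{\mathbb E}_s-\mathbb E)\Delta_s\\&+\mathbb E\big[\ell(\alpha^\top\hat k_x^{(J)},y)-\ell(\alpha^\top k_x,y)\big]+\tfrac\lambda2\alpha^\top(\hat K-K_Z)\alpha.\end{aligned}$$

We bound each of the four terms by $\varepsilon$ in absolute value.

For the first, note that $\|w_\alpha\|\le\|\alpha\|_1\le b$. On the ball $\|w\|\le b$, the losses are bounded by $b$ and have Rademacher complexity $O(b/\sqrt{n_0})$. Their uniform deviation is therefore $O(b\sqrt{L/n_0})$ with probability at least $1-\delta/4$ (Bartlett & Mendelson, 2002). This is at most $\varepsilon$ for $C_2$ large, because $b^2\le D2^J\varepsilon^2$.

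For the second, Hoeffding's inequality, applied conditionally on $x$, gives for $s\ge0$

$$\mathbb P\big(|\alpha^\top(\hat k_x^{(s)}-k_x)|>t\big)\le2\exp\big(-2^st^2/(2\rho^2)\big).$$

Since $\ell$ is Lipschitz, $\Delta_s$ has sub-Gaussian norm $O(\rho2^{-s/2})$, and so does $\Delta_s-\mathbb E\Delta_s$. Its $n_s$ copies are independent. Hence, for a universal $c'>0$,

$$\mathbb P\Big(|(\hat{\mathbb E}_s-\mathbb E)\Delta_s|>\frac\varepsilon{J+1}\Big)\le2\exp\Big(-\frac{c'n_s2^s\varepsilon^2}{\rho^2(J+1)^2}\Big)\le2e^{-c'C_2LD}.$$

The volume bound gives $|\mathcal N|\le(1+2b(1+\lambda b)/\varepsilon)^D=e^{O(LD)}$. For $C_2$ large, a union bound over $\alpha$ and $s$ has total probability at most $\delta/4$.

The third term is at most $\mathbb E|\alpha^\top(\hat k_x^{(J)}-k_x)|\le\rho2^{-J/2}\le\varepsilon$. The fourth is at most $\lambda\gamma\rho^2/8=\varepsilon/8$. ∎

**Proof of Theorem 1.** The map $\alpha\mapsto F(w_\alpha)$ is $(1+\lambda b)\sqrt D$-Lipschitz on $\|\alpha\|\le\rho$. On the event of Lemma 3, $\mathcal N$ therefore contains a point with objective at most $F(w^*)+2\varepsilon$. On the event of Lemma 4, minimising $\hat F$ loses at most a further $8\varepsilon$.

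It remains to count shots. Recall that $D/\gamma=16N$. Once started, a run with cap $D$ spends on its tests an expected number of shots of at most

$$N\sum_{s<S}2^{-s}\cdot O\Big(\frac{LD^2}{\gamma2^{-s}}\Big)=O(L^2DN^2).$$

It spends $O(LD^3/\gamma^2)=O(LDN^2)$ on $\hat K$. The caps of all started runs sum to at most twice the final cap.

Since $2^J\le2/(\lambda\varepsilon\gamma)$, the sweeps cost at most

$$\sum_{s=0}^Jn_s2^sD=O(L^4D^22^J)=O\big(L^4DN/(\lambda\varepsilon)\big).$$

Substituting $N=O(L/(\lambda\varepsilon))$ and Lemma 2 gives the result. ∎

### 4.1 The Lower Bound

We hide $d$ signs in kernel entries that differ by an amount of order $\mu$. The optimal predictor has large coefficients, which amplify these differences, so any accurate output must reveal most of the signs.

**The instances.** Let $d\ge1$ be an integer, and let $\beta,\mu,h>0$ satisfy

$$\beta\le\tfrac18,\qquad\mu d\le\tfrac18,\qquad h\le1,\qquad\beta h^2\le\tfrac\mu4.\tag{7}$$

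For $z\in\{\pm1\}^d$, take orthogonal real vectors $\bar c_0,\bar c_1,\bar v_1,\dots,\bar v_d$ with $\|\bar c_0\|^2=\|\bar c_1\|^2=\beta$ and $\|\bar v_j\|^2=\mu d$. Take a further vector $\bar v_0$ with

$$\|\bar v_0\|^2=\mu,\quad\langle\bar v_0,\bar c_0\rangle=\beta h,\quad\langle\bar v_0,\bar c_1\rangle=0,\quad\langle\bar v_0,\bar v_j\rangle=\mu z_j/2.$$

It exists because its prescribed projection has squared length $\beta h^2+\mu/4<\mu$. Let $\chi_0,\chi_1$ be unit vectors orthogonal to all of these, with $\langle\chi_0,\chi_1\rangle=1/2$.

A *type* is a pair $(\chi,\bar\psi)$. The two types $(\chi_0,\bar c_0\pm\bar v_0)$ have index $0$ and probability $1/4$ each. For $1\le j\le d$, the two types $(\chi_1,\bar c_1\pm\bar v_j)$ have index $j$ and probability $1/(4d)$ each.

Since $\|\bar\psi\|^2\le1/2$, each type has an $r\in[1/\sqrt2,1]$ with $r^2(1-r^2)=\|\bar\psi\|^2/2$. This $r$ does not depend on $z$. Given the type, draw a uniform sign $\omega$ and let the input be the unit vector

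$$x=r\chi+\omega\bar\psi/(\sqrt2r).$$

The label is $\omega$ with probability $3/4$ and $-\omega$ otherwise. This distribution is a training set of size $32d$. The law of the type names, signs and labels does not depend on $z$, so we may reveal them to the learner.

The feature map is $\phi(x)=xx^\top$, with the Frobenius inner product. Split matrices into blocks according to $\operatorname{span}(\chi_0,\chi_1)$ and its complement, and write $a\vee a':=(aa'^\top+a'a^\top)/\sqrt2$. Then

$$\phi(x)=\zeta+\omega\psi,$$

where $\zeta$ is block diagonal, $\psi=\chi\vee\bar\psi$ is block off-diagonal, and both depend only on the type. Put

$$c_0=\chi_0\vee\bar c_0,\quad v_0=\chi_0\vee\bar v_0,\quad c_1=\chi_1\vee\bar c_1,\quad v_j=\chi_1\vee\bar v_j\ \ (j\ge1).$$

These have the same inner products as the barred vectors, except that $\langle v_0,v_j\rangle=\mu z_j/4$.

The off-diagonal part of any output has the form $w=a_0c_0+a_1c_1+\sum_{j=0}^db_jv_j$. Its coefficients are computed from the learner's coefficients without knowledge of $z$. Let $t_*:=\langle w,c_0\rangle-1$ and $t_j:=\langle w,v_j\rangle$. Expanding the inner products gives

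$$1+t_*=\beta a_0+\beta hb_0,\quad t_0=\beta ha_0+\mu b_0+\frac\mu4\sum_{j\ge1}z_jb_j,\quad t_j=\frac\mu4z_jb_0+\mu d\,b_j\ \ (j\ge1).\tag{8}$$

Put $\mu':=\frac{15}{16}\mu-\beta h^2\in[\mu/2,\mu]$. Eliminating $a_0$ and $b_1,\dots,b_d$,

$$\mu'b_0=-h(1+t_*)+t_0-\frac1{4d}\sum_{j\ge1}z_jt_j.\tag{9}$$

Let $w^\circ$ be the solution with $t_*=t_0=\dots=t_d=0$ and $a_1=1/\beta$. Then $\langle w^\circ,\psi\rangle=1$ for every type.

**Lemma 5** *We have $\|w^\circ\|^2\le3/\beta$, and for every $w\in\mathcal H$,*

$$\mathcal L(w)\ge\mathcal L(w^\circ)+\tfrac14\mathbb E|\langle w,\psi\rangle-1|.\tag{10}$$

*If $\lambda(3/\beta+4h/\mu)\le1/4$, then $w^*=w^\circ$.*

**Proof.** By (7)–(9), the coefficients of $w^\circ$ satisfy $|b_0|\le2h/\mu$, $|b_j|=|b_0|/(4d)$ for $j\ge1$, and $0<a_0\le3/(2\beta)$. Hence $\|w^\circ\|^2=a_0+a_1\le3/\beta$.

Let $H(u):=\frac34(1-u)_++\frac14(1+u)_+$. This function is convex, and $H(u)\ge H(1)+|u-1|/4$. We have $\mathcal L(w)=\mathbb EH(\langle w,\psi\rangle+\omega\langle w,\zeta\rangle)$ and $\mathcal L(w^\circ)=H(1)$. Jensen's inequality over $\omega$ gives (10).

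Finally, $w^\circ=\mathbb E[g\psi]$, where $g=2(a_0\pm b_0)$ on the types of index $0$ and $g=2(a_1\pm d\,b_j)$ on those of index $j$. Thus $|g|\le3/\beta+4h/\mu$. By convexity,

$$\tfrac\lambda2\|w\|^2\ge\tfrac\lambda2\|w^\circ\|^2+\lambda\,\mathbb E\big[g(\langle w,\psi\rangle-1)\big].$$

Adding this to (10) proves the last claim. ∎

**Lemma 6** *Suppose that, for every $z$, a learner uses at most $B$ shots in expectation and with probability at least $2/3$ its output satisfies*

$$|t_*|\le\frac14,\qquad|t_0|\le\frac h{200},\qquad\frac1d\sum_{j\ge1}|t_j|\le\frac h{200}.\tag{11}$$

*Then $B\ge d/(64\mu^2)$.*

**Proof.** Let $\hat z_j$ be the sign of $b_j$. Under (11), equation (9) gives $\mu b_0\le-h/2$. Then (8) gives $\mu d\,z_jb_j\ge h/8-|t_j|$, so at most a fraction $1/25$ of the signs are wrong. The expected fraction of wrong signs is therefore at most $1/3+1/25<3/8$.

The only kernel entries that depend on $z_j$ join an input of index $0$ to an input of index $j$. Each equals

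$$\Big(\frac{rr'}2\pm\frac{\mu z_j}{4rr'}\Big)^2,\qquad rr'\in[\tfrac12,1].$$

It lies in $[(3/16)^2,(9/16)^2]$ and changes by $\mu/2$ when $z_j$ is flipped. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, one such shot contributes at most $8\mu^2$ to the Kullback–Leibler divergence.

Let $T_j$ count these shots, and let $z'$ be $z$ with its $j$th sign flipped. By the chain rule, the laws of the learner's transcript under $z$ and $z'$ have divergence at most $8\mu^2\mathbb E_zT_j$. Pinsker's inequality gives

$$\mathbb P_z(\hat z_j\ne z_j)+\mathbb P_{z'}(\hat z_j\ne z'_j)\ge1-2\mu\sqrt{\mathbb E_zT_j}.$$

Average over $z$ and $j$, as in Assouad's method, and use $\sum_j\mathbb E_zT_j\le B$. This gives $3/4\ge1-2\mu\sqrt{B/d}$, which is the claim. ∎

**Proof of Theorem 2.** In both parts take $d=\lfloor\min\{m/32,1/(8\mu)\}\rfloor$. For $c$ small enough, the parameters below satisfy (7) and $d\ge1$.

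(a) Take $\beta=24\lambda$, $h=3200^2\varepsilon$ and $\mu=32\lambda h$. Lemma 5 gives $w^*=w^\circ$. Success implies that the symmetric matrix $\hat w-w^\circ$ has operator norm at most $\sqrt{2\varepsilon/\lambda}$. Its off-diagonal part has no larger operator norm and has rank at most four. The Frobenius norm of this part is therefore at most

$$\xi:=\sqrt{8\varepsilon/\lambda}=h/(200\sqrt\mu).$$

By the Cauchy–Schwarz inequality, $|t_*|\le\sqrt\beta\,\xi\le1/4$ and $|t_0|\le\sqrt\mu\,\xi$. Since $v_1,\dots,v_d$ are orthogonal, $\frac1d\sum_{j\ge1}t_j^2\le\mu\xi^2$. So (11) holds, and Lemma 6 applies with $\mu=\Theta(\lambda\varepsilon)$.

(b) Take $\beta=3/R^2$, $h=1600\varepsilon$ and $\mu=4\beta h^2$. Then $\|w^\circ\|\le R$, so success and (10) give $\mathbb E|\langle\hat w,\psi\rangle-1|\le h/400$. The identity $\frac12(|u+t|+|u-t|)=\max\{|u|,|t|\}$ shows that this expectation is at least

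$$\frac12\max\{|t_*|,|t_0|\}+\frac1{2d}\sum_{j\ge1}|t_j|.$$

Again (11) holds, and Lemma 6 applies with $\mu=\Theta(\varepsilon^2/R^2)$. ∎

### 4.2 Relationship with Uniform Allocation and Pegasos

When $\tilde d$ is as large as possible, the levels are unnecessary. Measuring a subsample uniformly then matches Theorem 2 up to a constant.

**Theorem 3** *Let $n=\min\{m,\lceil1/(\lambda\varepsilon)\rceil\}$. With at most $3n/(\lambda\varepsilon)^2$ non-adaptive shots and one convex program in $n$ variables, a learner can achieve $\mathbb EF(\hat w)\le F(w^*)+O(\varepsilon)$.*

**Proof.** Use the whole training set if $n=m$, and otherwise draw $n$ independent examples. Let $F_n$ be the objective on these examples and $K$ their kernel matrix. Estimate $K$ symmetrically with $r=\lceil1/(n\lambda^2\varepsilon^2)\rceil$ shots per entry. This uses at most $n^2r\le3n/(\lambda\varepsilon)^2$ shots.

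Let $\tilde K$ be the estimate with its negative eigenvalues set to zero. This operation at most doubles the error in operator norm. Integrating (6), with $n$ in place of $D$, gives

$$\mathbb E\|\tilde K-K\|_{\rm op}=O(\sqrt{n/r})=O(n\lambda\varepsilon).$$

Minimise $\frac1n\sum_i\ell((\tilde K\alpha)_i,y_i)+\frac\lambda2\alpha^\top\tilde K\alpha$ over $\|\alpha\|_\infty\le1/(\lambda n)$. By first-order optimality, this box contains coefficients of the minimiser of $F_n$. On the box, $\|\alpha\|\le1/(\lambda\sqrt n)$, so the program differs from $F_n(w_\alpha)$ by at most $\frac32\|\tilde K-K\|_{\rm op}/(\lambda n)$. Thus $\mathbb E[F_n(\hat w)-\min F_n]=O(\varepsilon)$, which settles the case $n=m$.

Otherwise, (1) gives

$$F(\hat w)-F(w^*)\le2\big(F_n(\hat w)-F_n(w^*)\big)+\sup_v\Big\{2(F-F_n)(w^*+v)-2(F-F_n)(w^*)-\tfrac\lambda2\|v\|^2\Big\}.$$

We symmetrise with independent signs $\omega_i$. We then apply the contraction inequality, which remains valid when a fixed function of $v$ is added inside the supremum (Meir & Zhang, 2003). The expected supremum is at most

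$$\mathbb E\sup_v\Big\{\frac4n\sum_i\omega_i\langle v,\phi(x_i)\rangle-\frac\lambda2\|v\|^2\Big\}\le\frac8{\lambda n}\le8\varepsilon.\qquad∎$$

Markov's inequality and a rescaling of $\varepsilon$ give success probability $2/3$. Together with Theorem 2, this proves the worst-case column of Table 1.

To compare with Gentinetta et al. (2024), fix $\lambda$ and put $\varepsilon=\lambda\eta^2/2$. By (1), Theorem 3 recovers the decision function uniformly to within $\eta$ using $O(\min\{m/\eta^4,1/\eta^6\})$ shots. This improves both terms of their bound for Pegasos and needs no additional assumption. For $\lambda\le1/192$, Theorem 2(a) shows that neither term can be improved in the worst case. Theorem 1 reduces the count to $\tilde O(\tilde d/\eta^4)$ when the spectrum decays.

## 5 Conclusion

Training a support vector machine from noisy similarities takes $\tilde\Theta(\tilde d/(\lambda\varepsilon)^2)$ shots in the minimax sense, and we have determined the worst case over kernels up to constants. The effective dimension that bounds regret in kernelised bandits thus also governs the measurement cost of this problem.

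We have not shown that the bound in terms of $\tilde d$ can be attained in polynomial time. Our lower bound applies to learners that observe the kernel through shots. Quantum algorithms with coherent access to the encoding circuits lie outside this model.
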